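# An Exponential Lower Bound for Distributed Dual Averaging under Time-Varying Communication Delays

Claude

*Autonomous unpublished manuscript*

**Abstract**—We show that the guarantee of Tsianos and Rabbat [1] for distributed dual averaging under fixed delays cannot be extended to time-varying delays at polynomial cost. Fix an irreducible consensus matrix with positive diagonal on two or more nodes. Fix any constraint set and proximal function in dimension at least two, other than a quadratic on the whole space. We prove that worst-case delays bounded by $B$, which may reorder messages, force a constant error at every horizon up to $e^{\Omega(B)}$. This holds for all non-increasing step sizes $a(t)$ with $ta(t)$ non-decreasing. Conversely, $e^{O(B)}$ iterations suffice for any fixed accuracy, and $O(B\log^2B)$ suffice in the excluded quadratic case. Finally, for a wide range of step sizes $a_0/\sqrt t$ and a worst-case choice of subgradients, we exhibit an exponential slowdown on an in-order link with constant latency.

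## I. INTRODUCTION

This paper determines what happens to distributed dual averaging [2] when communication delays are bounded but not fixed. Tsianos and Rabbat [1] show that under fixed delays the error is $O(T^{-1/2})$ after $T$ iterations. For a doubly stochastic matrix, their constant is polynomial in the delays once it is combined with the spectral estimate of [3]. It does not depend on the constraint set or the proximal function, beyond the size of the solution. They propose relaxing the assumption of fixed delays as future work.

There are reasons to expect the same behaviour from varying delays. When the subgradients themselves are delayed, dual averaging pays a polynomial price [4], and it has been argued to tolerate delays better than mirror descent [5]. For smooth, strongly convex, unconstrained problems, decentralized gradient descent slows down at most linearly in the delay bound [6]. The general consensus estimate of Nedić and Ozdaglar [7] is exponential in the delay bound, and so are guarantees derived from it, such as that of [8] for push-sum dual averaging. These, however, are upper bounds. The lower bounds we know are polynomial: the inverse spectral gap in [2], and a bound linear in the communication time in [9].

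We show that the answer is decided by the projection operator of the algorithm. Suppose that the consensus matrix is irreducible with positive diagonal, that the dimension is at least two, and that the delays are arbitrary subject to a bound $B$. If the projection is linear, which means no constraints and a quadratic proximal function, a fixed accuracy costs $O(B\log^2B)$ iterations. **For every other projection, a small enough fixed accuracy costs $e^{\Theta(B)}$ iterations in the worst case.** This includes Euclidean projection onto a disc or a square, and the entropy on a triangle. The lower bound allows any tuning of a non-increasing step size with $ta(t)$ non-decreasing. The Lipschitz constants and solutions of the hard problems are bounded independently of $B$, and their local functions are all multiples of one function.

Using stale values to keep estimates apart is an old device, familiar from the failure of agreement under unbounded delays [10, Ch. 7]. Disagreement is not enough here, as the linear case shows. We use the delays to interleave two almost independent runs of the algorithm that advance at different speeds. Both runs are nearly optimal, but an average of their dual variables projects to a bad point. A rigidity argument shows that this can be arranged for every nonlinear projection.

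Section II recalls the algorithm. Section III gives the delay model and the lower bound. Section IV proves the two upper bounds and gives an example with in-order messages. Section V concludes.

## II. DISTRIBUTED DUAL AVERAGING

Each of $n\ge2$ nodes holds a convex function $f_i:\mathbb R^d\to\mathbb R$ that is $L$-Lipschitz for a norm $\|\cdot\|$. The task is to minimize $f=\frac1n\sum_if_i$ over a closed convex set $\mathcal X\ni0$. The proximal function $\psi:\mathcal X\to\mathbb R$ is continuous and 1-strongly convex, with $\psi\ge\psi(0)=0$. Passing to the span of $\mathcal X$, we assume that $\mathcal X$ has non-empty interior. Put

$$\phi(\theta)=\max_{x\in\mathcal X}\{\langle\theta,x\rangle-\psi(x)\}, \tag{1}$$

and let the *projection* $M(\theta)$ be the maximizer. It is standard [2], [11] that $\phi$ is convex and differentiable, that $\nabla\phi=M$, and that $\|M(\theta)-M(\theta')\|\le\|\theta-\theta'\|_*$. Also $\phi(0)=0$ and $M(0)=0$. The range of $M$ lies between $\operatorname{int}\mathcal X$ and $\mathcal X$. Hence $M$ is linear exactly when $\mathcal X=\mathbb R^d$ and $\psi$ is a quadratic form.

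Throughout, $P$ is an irreducible row-stochastic matrix with positive diagonal and stationary distribution $\pi$. We write

$$p_j=P_{jj},\quad q_j=1-p_j,\quad p=\max_jp_j<1,\quad p_0=\min_jp_j,\quad \rho=\sum_j\pi_jq_j\in(0,1).$$

Node $i$ averages the dual variables with weights $P_{ij}$, adds a subgradient $g_i(t)\in\partial f_i(x_i(t))$, and projects. As in [1], the subgradient is multiplied by $c_i=1/(n\pi_i)$ to remove bias. The output is $\hat x_i(T)=\frac1T\sum_{t=1}^Tx_i(t)$.

## III. ANALYSIS WITH TIME-VARYING DELAYS

### A. Delay Model

We use the bounded delay model of [7], [10]. Starting from $z_i(t)=x_i(t)=0$ for $t\le0$, the updates are

$$z_i(t+1)=\sum_jP_{ij}z_j(t-b_{ij}(t))+c_ig_i(t),\qquad x_i(t)=M(-a(t)z_i(t)), \tag{2}$$

with $b_{ij}(t)\in\{0,\dots,B\}$ and $b_{ii}(t)=0$. For constant $b_{ij}$ this is the algorithm of [1], with the step size index shifted by one. The weights $c_i$ there differ from ours by a common factor, which can be absorbed in the step size.

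Call $\{a(t)\}_{t\ge1}$ *admissible* if it is positive and non-increasing and $ta(t)$ is non-decreasing. This includes $a_0t^{-\beta}$ for all $a_0>0$ and $0\le\beta\le1$. Define

$$E_i(B,T)=\inf_{a\text{ admissible}}\ \sup\ \big[f(\hat x_i(T))-f(x^*)\big].$$

The supremum is over delays bounded by $B$, choices of subgradients, and problems having a minimizer $x^*$ with $\psi(x^*)\le R^2$. The step sizes may thus be tuned to $P,\mathcal X,\psi,B,T,R$ and $L$. By scaling, we take $L=1$ in all proofs.

### B. Level Sets of a Nonlinear Projection

Consider Euclidean projection onto $\{x_1+x_2\le1\}$. The points $(\frac12,0)$ and $(2,1)$ both project to the horizontal axis, but their midpoint projects to $(\frac78,\frac18)$. The first lemma finds such a configuration for every nonlinear $M$, in a position that the algorithm can reach.

*Lemma 1:* Let $d\ge2$ and let $M$ be nonlinear. There are independent vectors $u,v$, a number $y$ in the open interval $I=\{\langle u,x\rangle:x\in\operatorname{int}\mathcal X\}$, an integer $N\ge2$, and points $\xi_w=(s_w,\sigma_w)$, $w=1,2$, with $s_1=(1-1/N)s_2>0$, such that the function

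$$\ell(s,\sigma)=\langle u,M(sv+\sigma u)\rangle-y$$

has two properties:

1. $\sigma_w$ is the only zero of $\ell(s_w,\cdot)$, for $w=1,2$.
2. $\ell(\xi_3)\ne0$, where $\xi_3=\rho\xi_1+(1-\rho)\xi_2$.

*Proof:* For independent $u,v$ and $y\in I$, let

$$J(s,y)=\max\{s\langle v,x\rangle-\psi(x):\ x\in\mathcal X,\ \langle u,x\rangle=y\}.$$

This is concave in $y$. It is differentiable in $s$ because $\psi$ is strongly convex. Moreover,

$$\phi(sv+\sigma u)=\sup_{y\in I}\{\sigma y+J(s,y)\}. \tag{3}$$

Thus $\ell(s,\sigma)=0$ exactly when $-\sigma$ is a supergradient of $J(s,\cdot)$ at $y$. The zero is unique wherever $J(s,\cdot)$ is differentiable. Since supergradients exist throughout $I$,

$$\sigma\mapsto\langle u,M(sv+\sigma u)\rangle\ \text{ is non-decreasing and takes every value in }I. \tag{4}$$

Suppose that the lemma fails. Take $s_2>0$ and $N\ge2$, and put $s_1=(1-1/N)s_2$ and $s_3=\rho s_1+(1-\rho)s_2$. For all but countably many $y$, the three functions $J(s_k,\cdot)$ are differentiable at $y$, and then

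$$\partial_yJ(s_3,y)=\rho\,\partial_yJ(s_1,y)+(1-\rho)\,\partial_yJ(s_2,y).$$

Integrate from a fixed $y_0\in I$. For every $y\in I$, the function $H(s)=J(s,y)-J(s,y_0)$ satisfies

$$H(s_3)=\rho H(s_1)+(1-\rho)H(s_2).$$

Every $s_3>0$ occurs with $s_1<s_3<s_2$ arbitrarily close together. Hence $H$ is affine on $(0,\infty)$. Otherwise, after subtracting a chord and possibly changing sign, the identity would fail at the leftmost point of positive maximum. Replacing $v$ by $-v$ shows that $H$ is affine on $(-\infty,0)$. Being differentiable at $0$, it is affine on $\mathbb R$.

We can therefore write $J(s,y)=J(s,y_0)+J_0(y)+sJ_1(y)$. Letting $s\to\pm\infty$ shows that $J_1$ is both concave and convex, so $J_1(y)=\beta(y-y_0)$ for some $\beta$. By (3), $\partial_\sigma\phi(sv+\sigma u)$ depends only on $\sigma+\beta s$. In other words, in any plane through the origin, the derivative of $\phi$ along any direction $u$ is constant along some independent direction $u'$.

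Fix such a plane and take one such pair as its basis $e_1,e_2$. Then $\phi(t_1e_1+t_2e_2)=\phi_1(t_1)+\phi_2(t_2)$, and neither $\phi_1'$ nor $\phi_2'$ is constant, by (4). Now take $u=e_1+e_2$. There is $(\beta_1,\beta_2)\neq0$ such that

$$\phi_1'(t_1+\beta_1r)+\phi_2'(t_2+\beta_2r)$$

does not depend on $r$. Both $\beta_k$ are non-zero, since neither derivative is constant. So the increments of each continuous function $\phi_k'$ do not depend on the base point, and $\phi_k'$ is affine.

As $\phi(0)=0$ and $M(0)=0$, the function $\phi$ is a quadratic form on every plane. It therefore satisfies the parallelogram law and is a quadratic form on $\mathbb R^d$ [12]. Then $M$ is linear, a contradiction. ∎

### C. Lower Bound for General Consensus Matrices

Assume that $d\ge2$ and fix a node $i$. We first dispose of very large and very small step sizes.

*Lemma 2:* There are $A,c',R_1>0$, depending only on $P,\mathcal X,\psi$ and the norm, with the following property. For $R\ge R_1$ and admissible $a$, the worst-case error of $\hat x_i(T)$ is at least $c'\min\{1,(B+1)/(Ta(T))\}$. If $a(T)\ge A$, it is at least $c'$.

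*Proof:* Fix $x^\circ\in\mathcal X\setminus\{0\}$. Let $f_i=0$, and let $f_j=\lambda\pi_jq_j\|x-x^\circ\|$ for $j\ne i$, where $\lambda\le1$. At time $t$, let every link supply the value from time $(B+1)\lfloor t/(B+1)\rfloor$. By induction, $\|z_j(t)\|_*\le\frac\lambda n\lceil t/(B+1)\rceil$ for all $j$, and $z_i(t)=0$ for $t\le B+1$. Hence $\|x_i(t)\|\le\lambda Ta(T)/(B+1)$ for $t\le T$. Taking the largest $\lambda\le1$ for which this bound is at most $\|x^\circ\|/2$ proves the first claim.

By (4), we can choose $u$ with $\|u\|_*=1$ and $A>0$ with $y_1=\langle u,M(Au/n)\rangle>0$. Use no delays and $f_j=\pi_j|\langle u,x\rangle-y|$, where $y\in\{y_1/3,2y_1/3\}$. If $a(T)\ge A$, then for both values of $y$ every $z_j$ alternates between $0$ and $-u/n$. The two outputs coincide, so one has error at least $y_1/(6n)$. ∎

Now let $M$ be nonlinear. Take the data of Lemma 1, scaled so that $\|u\|_*=\|v\|_*=1$. Put $S=4s_2$, choose $\sigma^*$ with $\ell(5S,\sigma^*)=0$, and set

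$$x^*=M(5Sv+\sigma^*u),\qquad R_0^2=\max\{R_1^2,\psi(x^*)\}.$$

By (4) and compactness, there is $\sigma_0>0$ such that $\ell(s,\sigma)$ has the sign of $\sigma$ whenever $0\le s\le S$ and $|\sigma|\ge\sigma_0$.

We argue by contradiction. Suppose that, for $R=R_0$, the worst-case error tends to zero along a sequence of triples $(B,T,a)$ with $a$ admissible and $T\le p^{-B/5}$. By Lemma 2, eventually $a(T)<A$, and $Ta(T)/(B+1)\to\infty$. Thus $T\to\infty$ and $B\to\infty$. With $m=2\lfloor B/8\rfloor$ and $K=T/m$,

$$K\to\infty,\qquad Ka(T)\to\infty,\qquad Tp^m\to0. \tag{5}$$

All statements below hold far enough along this sequence.

**Constants.** Let $\delta\in(0,1)$ be a tolerance, to be fixed at the end. Constants in $O(\delta)$ will depend only on $P$ and the geometric data above. Choose the following independently of the sequence:

- An integer $\nu\geq1$ with $p^\nu\le\delta$ and $|(P^{\nu-1}q)_j-\rho|\le\delta$ for all $j$, where $q=(q_j)$.
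- A number $\lambda\in(0,\frac12]$ with $\lambda A(\nu+1+3/p_0)\le\delta$.
- A number $\eta>0$ with $4\eta(\nu+|\sigma_1|+|\sigma_2|+2)\le\delta$ and

$$\ell(s,\sigma_w-\delta)<0<\ell(s,\sigma_w+\delta)\quad\text{for }|s-s_w|\le3\eta s_2,\ w=1,2. \tag{6}$$

The last condition can be met because the zeros $\sigma_w$ are unique.

**The functions.** Put $\alpha=\lambda a(T)/n$ and $\epsilon=2s_2/(\alpha K)$, so that $\epsilon\to0$. Let $f_j=\lambda\pi_jq_jh$, where

$$h(x)=\max\Big\{|\langle u,x\rangle-y|+\epsilon\langle v,x^*-x\rangle,\ \ \tfrac12|\langle u,x\rangle-y|\Big\}.$$

These functions are 1-Lipschitz, $x^*$ minimizes them, and

$$f(x)-f(x^*)\ge\frac{\lambda\rho}{2n}|\langle u,x\rangle-y|. \tag{7}$$

Subgradients come from the first piece of $h$ whenever it attains the maximum, with $\operatorname{sgn}0=0$.

**The delays.** At time $t$ all links supply the values from a common time $r(t)$. Block $k\ge1$ consists of the updates with $(k-1)m\le t<km$, and time $km$ is its *checkpoint*.

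Odd blocks have type 2. Blocks whose index is a multiple of $2N$ are *tests*. The remaining even blocks have type 1. A block of type $w$ reads the checkpoint of the previous block of type $w$, or time $0$ if there is none.

A test starting at time $t_0$ is either idle or active. An idle test has $r(t)=t_0$ throughout. An active test has

$$r(t_0)=t_0-m,\qquad r(t)=\min\{t,t_0+\nu\}\quad\text{for }t>t_0.$$

All delays are less than $4m\le B$. We compare two runs. In the first, all tests are idle. In the second, exactly the tests contained in $[(1-\eta)T,T]$ are active. The estimates up to (12) apply to both runs.

**A priori bounds.** Write

$$z_j(t)=-\tfrac\lambda n\big(\epsilon\tau_j(t)v+\omega_j(t)u\big),\qquad\Theta_j(t)=\alpha\big(\epsilon\tau_j(t),\omega_j(t)\big).$$

With $\kappa(t)=a(t)/a(T)\in[1,T/t]$, we have

$$\ell_j(t):=\langle u,x_j(t)\rangle-y=\ell(\kappa(t)\Theta_j(t)).$$

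Let a tilde denote the average over nodes $k\ne j$ with weights $P_{jk}/q_j$. When the first piece of $h$ is used, (2) reads

$$\begin{aligned}\tau_j(t+1)&=p_j\tau_j(t)+q_j\big(\tilde\tau_j(r(t))+1\big),\\ \omega_j(t+1)&=p_j\omega_j(t)+q_j\big(\tilde\omega_j(r(t))-\operatorname{sgn}\ell_j(t)\big).\end{aligned}\tag{8}$$

For the second piece, the two inputs are $0$ and $-\frac12\operatorname{sgn}\ell_j(t)$.

In either case $\tau_j\ge0$. The running maximum of all the $\tau_j$ and $|\omega_j|$ grows by at most $1$ per block, or by $\nu+1$ in an active test. There are at most $\eta K$ active tests, all after $T/2$, and $\nu\eta\le\frac14$. Hence $\tau_j(t),|\omega_j(t)|\le2t/m$ for $m\le t\le T$.

At these times the point $(s,\sigma)=\kappa(t)\Theta_j(t)$ satisfies $0\le s\le S$ and $\epsilon|\sigma|\le S$. Monotonicity of $M$ gives

$$(5S-s)\langle v,x^*-x_j(t)\rangle\ge(\sigma^*-\sigma)\ell_j(t).$$

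Since $\epsilon|\sigma^*-\sigma|\le2S$, we get $\epsilon\langle v,x^*-x_j(t)\rangle\ge-\frac12|\ell_j(t)|$. So the first piece is used, and (8) holds, for all $m\le t\le T$.

Next, $|\omega_j(t)|\le\Omega:=\sigma_0/\alpha+1/p_0$ for $t\le T$. This is clear for $t\le m$, and we continue by induction. If $\omega_j(t)\ge\sigma_0/\alpha$, then $\ell_j(t)>0$ and $\omega_j(t+1)\le\Omega$. Otherwise $\omega_j(t+1)\le p_j\sigma_0/\alpha+q_j(\Omega+1)\le\Omega$. The lower bound is symmetric. Therefore

$$\Theta_j(t)\in[0,S]\times[-\sigma_0-1,\sigma_0+1]\qquad(t\le T). \tag{9}$$

**The two speeds.** Let block $k\ge2$ have type $w$ and read time $k'm$. By (8),

$$\tau_j(km)=\tilde\tau_j(k'm)+1+O(Tp^m).$$

Among the first $k$ blocks, $ks_w/(2s_2)+O(1)$ have type $w$. By (5), uniformly in $j$ and $k\le K$,

$$\alpha\epsilon\,\tau_j(km)=s_wk/K+o(1). \tag{10}$$

The same estimate holds throughout the second half of the block, where its initial state has weight at most $p^{m/2}$. If the block lies in $[(1-2\eta)T,T]$, then $\kappa(t)t/T\in[1-2\eta,1]$. During its second half, the first coordinate of $\kappa(t)\Theta_j(t)$ is therefore within $3\eta s_2$ of $s_w$.

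**Approach to the level set.** Consider such a block. Let $U$ be the largest $\omega_j$ at the checkpoint it reads, and put

$$\omega^+=(\sigma_w+2\delta)/\alpha,\qquad V=\max\{U-1,\ \omega^++2/p_0\}.$$

Let $t$ be in the second half of the block. If $\omega_j(t)\ge\omega^+$, then $\kappa(t)\alpha\omega_j(t)\ge\sigma_w+\delta$, because $0\le\kappa(t)-1\le4\eta$. So $\ell_j(t)>0$ by (6), and $\omega_j(t+1)\le p_j\omega_j(t)+q_jV$. If instead $\omega_j(t)<\omega^+$, then

$$\omega_j(t+1)\le p_j(V-2/p_0)+q_j(V+2)\le V.$$

In both cases $(\omega_j-V)_+$ contracts by the factor $p$. At the middle of the block it is at most $2+2Tp^{m/2}$. At the end it is therefore at most $2p^{m/2}+2Tp^m\le\frac12$. This gives

$$\max_j\omega_j(km)\le\max\{U-\tfrac12,\ \omega^++3/p_0\}. \tag{11}$$

By (9), $O(1/\alpha)$ blocks of type $w$ bring the left side down to $\omega^++3/p_0\le(\sigma_w+3\delta)/\alpha$, and it stays below this value. The interval $[(1-2\eta)T,(1-\eta)T-4m]$ contains at least $\eta K/4-O(1)$ blocks of each type. This is enough, since $\alpha K\to\infty$. With the symmetric lower bound and (10), we obtain

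$$\Theta_j(km)=\xi_w+O(\delta) \tag{12}$$

at every checkpoint of type $w$ in $[(1-\eta)T-4m,T]$.

**Comparison of the runs.** The two runs agree until the first active test starts. Consider a block from then on, and discard its first $\nu$ steps.

Suppose that it has type $w$, or is an idle test, in which case set $w=2$. By (8), (9) and (12), $\Theta_j(t)=\xi_w+O(\delta)$. As $\ell$ is Lipschitz and $\kappa(t)=1+O(\delta)$, we get $\ell_j(t)=O(\delta)$.

Suppose instead that it is an active test. Its first update gives

$$\Theta_j(t_0+1)=\xi_2+q_j(\xi_1-\xi_2)+O(\delta).$$

The next $\nu-1$ updates have no delays and replace $q_j$ by $(P^{\nu-1}q)_j$. The remaining updates read time $t_0+\nu$. The subgradients move each coordinate by at most $(\nu+1)\alpha\le\delta$ in total. So $\Theta_j(t)=\xi_3+O(\delta)$ and $\ell_j(t)=\ell(\xi_3)+O(\delta)$.

The discarded steps form a fraction $o(1)$ of the time, and $\ell_j(t)$ is bounded on them by (9). Active tests occupy $(1+o(1))\eta T/(2N)$ steps. Thus the values of $\langle u,\hat x_i(T)\rangle$ in the two runs differ by at least

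$$\eta\Big(\frac{|\ell(\xi_3)|}{2N}-O(\delta)-o(1)\Big).$$

Fix $\delta$ so small that this eventually exceeds $\eta|\ell(\xi_3)|/(4N)$. By (7), one of the runs has error at least $\lambda\rho\eta|\ell(\xi_3)|/(16nN)$. This is a positive constant, which is the required contradiction. We have proved the main result.

***Theorem 1:*** Let $n,d\ge2$, let $P$ be irreducible and stochastic with positive diagonal, and let $M$ be nonlinear. There are $c_0,R_0>0$, depending only on $P,\mathcal X,\psi$ and the norm, such that for all $R\ge R_0$, all $B\ge0$ and every node $i$,

$$E_i(B,T)\ge c_0L\qquad\text{whenever}\quad1\le T\le\big(\max_jP_{jj}\big)^{-B/5}.$$

## IV. COMMENTS AND IMPLICATIONS OF THE ANALYSIS

We now show that the exponent has the right order and that nonlinearity is needed. We then turn to in-order links.

In the first two cases the step size is a constant $a$, and $C$ denotes constants that depend only on $P$. Put $F_k=c_kf_k$, so that $f=\sum_k\pi_kF_k$ and each $F_k$ is $G$-Lipschitz with $G=\max_kc_k$. Fix a matrix $Z$ with

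$$(I-P)Z=I-\mathbf 1\pi^T. \tag{13}$$

Correcting a potential by this Poisson equation is a standard tool of stochastic approximation [13]. We abbreviate $t_k=t-b_{jk}(t)$ when node $j$ is updating.

### A. Any projection, arbitrary delays

We first bound the disagreement as in [7]. Let $\underline P$ be the least positive entry of $P$, let $H=n(B+1)$, and let $\Delta(t)$ be the diameter of the window $\{z_j(s):1\le j\le n,\ t-B\le s\le t\}$.

Unrolling (2) puts each point of window $t+H$ within $GH$ of a convex combination of window $t$. The weight of $z_1(t)$ is at least $\underline P^H$, as one sees by following a path to node 1 and then its self-loop. Hence $\Delta(t+H)\le(1-\underline P^H)\Delta(t)+2GH$. It follows that $\Delta(t)\le D:=2GH\underline P^{-H}$, and

$$\|x_k(s)-x_j(t)\|\le2aD\qquad(t-B\le s\le t+1). \tag{14}$$

Define

$$V_j(t)=\phi(-az_j(t))+a\langle z_j(t),x^*\rangle+\psi(x^*)\ \ge\ \tfrac12\|x_j(t)-x^*\|^2.$$

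Let $e_k=F_k-F_k(x^*)$ and $e=f-f(x^*)$. Attach the subgradient in (2) to the self-loop term. Convexity and smoothness of $\phi$ then give

$$V_j(t+1)\le\sum_kP_{jk}V_k(t_k)-a\,e_j(x_j(t))+\frac{a^2G^2}{2p_j}.$$

Now put

$$Y_j(t)=V_j(t)+a\sum_kZ_{jk}e_k(x_j(t))+\frac a{B+1}\sum_{1\le s\le t}e(x_i(s)).$$

Consider $Y_j(t+1)-\sum_kP_{jk}Y_k(t_k)$. By (13) and (14), the middle term contributes at most $a(e_j-e)(x_j(t))+Ca^2D$. By (14), and since $e\ge0$ on $\mathcal X$, the last term contributes at most $a\,e(x_j(t))+2a^2D$. The whole difference is thus at most $Ca^2D$.

For $t\le0$ we have $Y_j(t)\le R^2+CaR$. The first two terms of $Y_j(t)$ always sum to at least $-Ca^2$. Therefore

$$\frac a{B+1}\sum_{t=1}^Te(x_i(t))\le2R^2+Ca^2DT.$$

Choosing $a=R/\sqrt{DT}$ and using convexity yields the following.

***Theorem 2:*** For every $\mathcal X$ and $\psi$, $\ E_i(B,T)\le C^{B+1}RL/\sqrt T$.

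So the weights $c_i$ of [1] still remove the bias in model (2). In the setting of Theorem 1, the number of iterations needed for any fixed accuracy below $c_0L$ is $e^{\Theta(B)}$.

### B. Linear projection, arbitrary delays

After a linear change of variables, $\psi=\frac12|x|^2$ for the Euclidean norm $|\cdot|$. Strong convexity gives $|\cdot|\ge\|\cdot\|$, so the Lipschitz constants do not increase. The update becomes

$$x_j(t+1)=\sum_kP_{jk}x_k(t_k)-a\gamma,\qquad\gamma\in\partial F_j(x_j(t)).$$

We bound each iterate without estimating the disagreement. The argument is a dual form of the moving reference point technique for last iterates [14], [15].

Let $\mathbf y=(y_1,\dots,y_n)$, with $y_k$ in the domain of the conjugate $F_k^*$, so that $|y_k|\le G$. Put $\bar y=\sum_k\pi_ky_k$ and

$$\Lambda_\mu(j,t,\mathbf y)=\Big\langle\bar y,\ x_j(t)+a\sum_kZ_{jk}y_k\Big\rangle-\sum_k\pi_kF_k^*(y_k)-\frac\mu2|\bar y|^2.$$

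Let $W_\mu(j,t)=\sup_{\mathbf y}\Lambda_\mu(j,t,\mathbf y)$. Take $\mu\ge\mu_0:=a/\min_k\pi_kp_k$ and write $\mu'=\mu+2a$. By (13),

$$\Lambda_\mu(j,t+1,\mathbf y)=\sum_kP_{jk}\Lambda_{\mu'}(k,t_k,\mathbf y)-a\langle\bar y,\gamma-y_j\rangle.$$

Obtain $\mathbf y'$ by replacing $y_j$ with $y_j+\beta(\gamma-y_j)$, where $\beta=a/(\mu'\pi_jp_j)\le1$. The concave function $\langle\cdot,x_j(t)\rangle-F_j^*$ is maximal at $\gamma$, so this move does not decrease it. The term containing $Z$ changes by at most $Ca\beta$. Expanding the square gives

$$p_j\Lambda_{\mu'}(j,t,\mathbf y')\ge p_j\Lambda_{\mu'}(j,t,\mathbf y)-a\langle\bar y,\gamma-y_j\rangle-Ca^2/\mu'.$$

Consequently,

$$W_\mu(j,t+1)\le\sum_kP_{jk}W_{\mu+2a}(k,t_k)+\frac{Ca^2}{\mu+2a}. \tag{15}$$

For $t\le0$, Fenchel's inequality at $x^*$ gives $W_\mu(j,t)\le f(x^*)+R^2/\mu+Ca$. Taking $y_k\in\partial F_k(x_j(t))$ gives $W_{\mu_0}(j,t)\ge f(x_j(t))-Ca$. From time $t\ge1$, every branch of (15) reaches a non-positive time in at least $t/(B+1)$ and at most $t$ steps. Hence

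$$f(x_j(t))-f(x^*)\le\frac{(B+1)R^2}{2at}+Ca(1+\log t).$$

Averaging over $t$ with $a=R\sqrt{(B+1)/T}$ completes the dichotomy.

***Theorem 3:*** If $M$ is linear, then $E_i(B,T)\le CRL(1+\log T)\sqrt{(B+1)/T}$.

### C. Box constraints, in-order messages

The delays of Section III sometimes supply an older value after a newer one. The next example shows that an exponential loss can occur without this.

Take two nodes with all $P_{jk}=\frac12$, and let $\mathcal X=[0,2]^3$ and $\psi=\frac12|x|^2$. Each node transmits once every $m$ iterations, each message takes $m$ iterations to arrive, and the newest message is always used. Thus block $k$ reads checkpoint $k-2$.

Let $m$ be even and large, let $T=2^{m/2}$, and let $a(t)=a_0/\sqrt t$ with $T^{-1/4}\le a_0\le T^{1/4}$. Put $K=T/m$, $\alpha=a(T)$ and $\epsilon=1/(\alpha K)$. Both $\alpha$ and $\epsilon$ are $o(1/m)$. The nodes will have equal states, so subscripts now denote coordinates. Both hold the 1-Lipschitz function

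$$f(x)=\tfrac12(x_3-x_2)_++\epsilon\max\{h_1(x),h_2(x)\},$$

$$h_1=2(1-x_1)+(x_2+\tfrac12x_3)_+,\qquad h_2=\tfrac32(1-x_1)-\tfrac18(x_2+x_3).$$

The first term of $f$ contributes a zero subgradient unless $x_3>x_2$. Ties in the maximum go to $h_1$. When $x_2=x_3=0$, the positive part in $h_1$ contributes $(0,1,\frac12)$ in odd blocks and $0$ in even blocks.

Let $\Theta=-\alpha z$ and $s=t/T$. Then $x(t)$ is $\Theta(t)/\sqrt s$ clipped to the cube. By linearity of the recursion, $\Theta=\Theta^0+\zeta\cdot(0,1,-1)$, where $\zeta\ge0$ is driven by the first term of $f$ and $\Theta^0$ by the second. The part $\Theta^0$ is bounded, and

$$\Theta^0(km)=\Theta^0((k-2)m)+\tfrac2Kw_k+O(2^{-m}). \tag{16}$$

Here $w_k$ is an average of the velocities used in block $k$. Each is one of $(2,-1,-\frac12)$, $(2,0,0)$ and $(\frac32,\frac18,\frac18)$. Within a block,

$$\Theta((k-1)m+j)=2^{-j}\Theta((k-1)m)+(1-2^{-j})\Theta((k-2)m)+o(1). \tag{17}$$

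No velocity decreases $\Theta_3-\Theta_2$. The first term of $f$ subtracts $\alpha$ from it, and acts only when it is currently positive. By induction,

$$\Theta_3-\Theta_2\ge-2\alpha. \tag{18}$$

Until $x_1$ first exceeds $1$, we have $x_2=x_3=0$. The velocity is $(2,-1,-\frac12)$ in odd blocks and $(2,0,0)$ in even blocks. Also $x_1=2\sqrt s+O(\sqrt T/K)$, so this phase ends at $s=\frac14+o(1)$.

Afterwards, write $s'=s-\frac14$. By (16)–(18),

$$\Theta_1\ge\tfrac12+\tfrac32s'-o(1),\qquad\Theta_2,\Theta_3\le\tfrac18s'+o(1).$$

Using $\sqrt s\le\frac12+s'$, we find

$$h_2-h_1=\tfrac12(x_1-1)-\tfrac98x_2-\tfrac58x_3\ge\frac{s'}{32\sqrt s}-o(1).$$

So the velocity is $(\frac32,\frac18,\frac18)$ after a further $o(T)$ steps. Up to $o(1)$,

$$(\Theta^0_2,\Theta^0_3)=\begin{cases}(\frac{s'}8-\frac14,\ \frac{s'}8-\frac18)&\text{at odd checkpoints},\\[2pt] (\frac{s'}8,\ \frac{s'}8)&\text{at even checkpoints}.\end{cases}\tag{19}$$

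At even checkpoints, (18) gives $\zeta=o(1)$. In the second half of an odd block, $\Theta_3\le-\frac1{32}+o(1)$, so $x_3=0$ and the first term of $f$ is inactive. Since $\zeta$ is bounded by (18), at odd checkpoints it is $O(K2^{-m}+K\alpha2^{-m/2})=o(1)$. Thus (19) also holds for $\Theta$.

Take $j=3$ in (17), in an even block with $s\ge\frac12$. Then $x_3-x_2\ge\frac1{64}-o(1)$, and there are $(1+o(1))K/4$ such times. At all other times $x_3-x_2\ge-5\alpha$, by (18). The running average of $x_3-x_2$ is therefore at least $(1-o(1))/(256m)$. The second term of $f$ is $o(1/m)$ on the cube, and we arrive at the following.

***Theorem 4:*** On this two-node in-order link, for all large even $m$, $T=2^{m/2}$ and $a(t)=a_0/\sqrt t$ with $T^{-1/4}\le a_0\le T^{1/4}$, there are a 1-Lipschitz convex function on $[0,2]^3$ and a choice of subgradients such that both nodes have

$$f(\hat x(T))-\min_{\mathcal X}f\ge\frac1{600m}.$$

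For these step sizes, a guarantee $\Gamma(m)/\sqrt T$ that allows any choice of subgradients, as those of [1], [2] do, must have $\Gamma(m)\ge2^{m/4}/(600m)$.

## V. SUMMARY AND FUTURE WORK

For an irreducible consensus matrix with positive diagonal, dimension at least two and admissible step sizes, the worst-case cost of time-varying delays in distributed dual averaging obeys a dichotomy. It is at most nearly linear in the delay bound when the projection is linear, and exponential otherwise. The obstruction belongs to the algorithm, since nodes that know $B$ could pause between updates and imitate the method without delays.

Several questions remain. Our delays are adversarial, so the independent random delays of [3] are not covered. We have not determined the best constant in the exponent, and Theorem 1 does not treat $d=1$ or step sizes for which $ta(t)$ sometimes decreases. It would also be interesting to classify the projections that suffer an exponential loss on in-order links.
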